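# How Much Online State Information Is Enough? A Dichotomy for Reinforcement Learning with Partial State Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a partially observable Markov decision process (POMDP) with partial online state information (POSI), the learner reads $\tilde d$ of the $d$ state coordinates at each step. Shi, Liang and Shroff proved that learning is exponentially hard in general, found two tractable subclasses, and asked for a characterization of when such queries permit efficient learning. We give one for systems that combine known dynamics with unknown mechanisms drawn from a library. Every compact semialgebraic library whose mechanisms can be idled has a threshold $d^*$, defined by one linear program for each pair of mechanisms. If $\tilde d\ge d^*$, polynomially many episodes suffice to compete with the best history-dependent query and action policy. If $\tilde d<d^*$, then $A^{(1-o(1))H}$ episodes are necessary, where $A$ is the number of actions and $H$ is the horizon. The threshold is $m$ for mechanisms with $m$ unknown parents, $2m$ for polynomials of degree $m$, and $3m$ for ratios of such polynomials. In the last two cases it exceeds the budget that identifies the model. The lower bound uses known dynamics that learn the unknown mechanisms within one episode while leaving an exponentially small trace in the learner's observations.

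**Index Terms.** POMDPs, partial online state information, reinforcement learning, sample complexity, information-theoretic lower bounds.

## I. Introduction

We study reinforcement learning (RL) when the state is a long vector and the agent can inspect only a few entries at a time. A transmitter probes a few channels before sending, and a clinician orders a few tests before treating. The other entries keep evolving and are never reported.

Shi, Liang and Shroff [1] formalized this setting as a POMDP with POSI. They showed that leaving one coordinate unqueried can make the sample complexity exponential in the horizon. They also studied two tractable subclasses. One has an auxiliary channel that statistically reveals the unqueried coordinates. The other has independently evolving coordinates and a query that is fixed throughout each episode. Their conclusion asks for a characterization of when queries lead to efficient learning in broader families, including those with large state spaces.

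The basic obstacle is that errors can compound. A few queries show the low-order marginals of a transition. Interpreting them requires the distribution of the whole preceding state, which must itself be inferred from earlier marginals. A model can therefore be identifiable even though each step multiplies the error. We determine when this obstacle can be overcome.

### A. Contributions

A *mechanism* maps some coordinates of the current state to a distribution on some coordinates of the next state. A *local test* for two mechanisms is a statistic that can be estimated within the query budget. On every input, its conditional mean must be nonnegative under the first mechanism and nonpositive under the second, with a gap wherever the mechanisms differ.

*(1) Hardness without local tests.* Suppose two mechanisms have no local test and agree on at least one input. Theorem 1 builds systems from them that require $A^{(1-o(1))H}$ episodes. This holds even when the systems are identifiable.

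*(2) Tractability with local tests, and the dichotomy.* Theorem 2 shows that local tests make errors add over time. The resulting algorithm learns the law of the entire latent trajectory under every policy. Theorem 3 combines the two bounds into a necessary and sufficient condition for polynomial learnability. For finite libraries, Proposition 1 gives a dichotomy with no further assumption.

*(3) Exact query budgets.* Theorem 4 computes the threshold for four families. Theorem 5 treats factored dynamics with no known components. With an unknown graph of in-degree $m$, it shows that $m$ queries suffice and $m-1$ do not.

### B. Related Work on POMDPs

*Sufficient conditions.* Efficient learning is known under revealing and stability conditions [3], [4]. It is also known when the full state is disclosed in hindsight [5] or at selected times [6], [7]. Restless bandits [8] allow adaptive probing of independent chains. We assume no revealing condition, never observe the full state, and allow coordinates to interact. The decision-estimation coefficient [9] applies to general interactive problems, but it is defined through whole episodes. Our criterion concerns one transition and does not involve the horizon, rewards or policies.

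*Factored models and limited attributes.* The structure-learning algorithms of [10], [11] observe the full state and compare candidate parent sets on their union, which can have $2m$ coordinates. Supervised learning from a few chosen attributes was introduced in [12], and [13] gave an information-theoretic characterization of it. That characterization is the closest conceptual precedent for ours. In distribution-free supervised learning, however, the adversary may choose the input distribution together with the target. Here the inputs are produced by earlier transitions, which the agent knows or can study. Overcoming this difference is the main work in Theorem 1.

*Techniques used.* We use combination locks [2] and the parity encoding of [1], which is also standard in private circuits [14]. Lemma 1 is a duality of the kind used for bounded indistinguishability [16]. Our algorithm follows the model-elimination approach of [17], [18]. Theorem 5 uses Chaum's pads [15] and threshold scoring rules as in [19].

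## II. Problem Formulation

### A. Partial Online State Information

We follow the base protocol of [1]. States lie in $\Sigma^d$, where $\Sigma$ is a finite alphabet with at least two symbols. An episode has $H$ steps and starts from a known distribution. At step $h$:

1. The agent chooses $I_h\subseteq[d]$ with $1\le|I_h|\le\tilde d$ and observes these coordinates of $s_h$.
2. It chooses $i_h\in I_h$ and $a_h\in[A]$, and receives $r_h(s_{h,i_h},a_h)\in[0,1]$, where $r_h$ is known.
3. The next state is drawn from $\mathbb P_h(\cdot\mid s_h,a_h)$.

A policy $\pi$ may base all its choices on the observed history. We write $P_M^\pi$ for the joint law of states, queries and actions in model $M$, and $V_M^\pi$ for the expected total reward.

### B. Libraries and Architectures

Let $\mathcal X=\Sigma^n$ and $\mathcal Y=\Sigma^{n'}$. A *mechanism* is a probability kernel $f(y\mid x)$ from $\mathcal X$ to $\mathcal Y$. A *library* $\mathcal F$ is any nonempty set of mechanisms.

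An *architecture* specifies the initial distribution, the rewards and, for each $(h,a)$, a partition of $[d]$ into blocks. Given $s_h=s$ and $a_h=a$, the blocks of $s_{h+1}$ are independent. Each block is of one of two types.

- A *known block* is drawn from an arbitrary specified kernel applied to $s$.
- A *slot* $e$ has $n'$ coordinates and is drawn from $f_e(\cdot\mid x_e(s))$, where $x_e(s)$ is a specified list of $n$ coordinates of $s$.

A *model* assigns a mechanism $f_e\in\mathcal F$ to each slot. The learner knows the library and the architecture, but not the model. There are at most $N=dAH$ slots. Unknown wiring is covered by taking $n=d$ and letting each mechanism ignore most of its inputs.

### C. Performance Metric

An algorithm is $(\epsilon,\delta)$-*correct* on an architecture if, for every model $M$, it outputs a policy $\hat\pi$ with $V_M^{\hat\pi}\ge\max_\pi V_M^\pi-\epsilon$ with probability at least $1-\delta$. The maximum ranges over all policies with budget $\tilde d$.

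A library is *polynomially learnable with budget $\tilde d$* if there is a constant $c$ with the following property. For all $\epsilon,\delta\in(0,1/2]$, every architecture admits an $(\epsilon,\delta)$-correct algorithm using at most $(dAH/\epsilon)^c\log_2(1/\delta)$ episodes.

### D. Local Tests

A function on $\mathcal X\times\mathcal Y$ is *local* if it is a sum of terms, each depending on at most $\tilde d$ input and $\tilde d$ output coordinates. For a signed measure $\mu$ with marginals $\mu_{I,J}$, define
$$|\mu|_{\rm loc}=\max_{|I|,|J|\le\tilde d}\|\mu_{I,J}\|_1 .$$
Write $\nu f$ for the joint law $\nu(x)f(y\mid x)$. Put $(f\ell)(x)=\sum_y f(y\mid x)\ell(x,y)$ and $\Delta_{f,f'}(x)=\mathrm{TV}(f(\cdot\mid x),f'(\cdot\mid x))$.

A *local test* for $(f,f')$ is a local function $\ell$ such that
$$(f\ell)(x)\ge0\ge(f'\ell)(x)\ \text{ for all }x,\qquad (f\ell)(x)>(f'\ell)(x)\ \text{ if }\Delta_{f,f'}(x)>0. \tag{1}$$
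After rescaling $\ell$, the existence of a test is a linear feasibility problem. The *order* $d^*(\mathcal F)$ is the least $\tilde d\ge1$ at which every pair in $\mathcal F$ has a local test.

For input distributions $\nu,\nu'$, define the *discrepancy* and the *modulus* by
$$\operatorname{dis}(\nu,f;\nu',f')=\sum_x\min\{\nu(x),\nu'(x)\}\,\Delta_{f,f'}(x),$$
$$\omega(\tau)=\sup\big\{\operatorname{dis}(\nu,f;\nu',f'):\ f,f'\in\mathcal F,\ |\nu f-\nu'f'|_{\rm loc}\le\tau\big\}.$$
We say that $(\nu,\nu')$ *masks* $(f,f')$ if $|\nu f-\nu'f'|_{\rm loc}=0$ and the discrepancy is positive.

**Lemma 1.** *A pair of mechanisms has a local test if and only if it cannot be masked.*

*Proof.* The sign conditions in (1) give
$$\sum_x\min\{\nu(x),\nu'(x)\}\,\big[(f\ell)(x)-(f'\ell)(x)\big]\le\langle\nu f-\nu'f',\ell\rangle. \tag{2}$$
If $|\nu f-\nu'f'|_{\rm loc}=0$, the right side vanishes, and so does the discrepancy.

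Conversely, suppose the pair cannot be masked. Let $\mathcal K$ be the cone of local functions satisfying the weak inequalities in (1). Fix $x$ with $\Delta_{f,f'}(x)>0$, and suppose $(f\ell)(x)=(f'\ell)(x)$ for all $\ell\in\mathcal K$. By Farkas' lemma, there are nonnegative measures $\alpha,\alpha'$ such that $(\alpha+\delta_x)f-(\alpha'+\delta_x)f'$ annihilates all local functions, where $\delta_x$ is the point mass. The two measures have equal mass because constants are local. After normalization they mask the pair, a contradiction. Hence some $\ell_x\in\mathcal K$ has a positive gap at $x$. The sum of these functions is a local test. ∎

In particular, $d^*(\mathcal F)\le\max(n,n')$, and $\omega(0)=0$ exactly when $\tilde d\ge d^*(\mathcal F)$.

## III. Fundamental Hardness Without Local Tests

A masking pair hides the difference between $f_+$ and $f_-$ by giving them different input distributions. The known blocks cannot depend on which mechanism is present, so it is not clear that masking can be exploited. This section shows that it can.

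Call $\nu^0$ an *idle distribution* for $(f_+,f_-)$ if $|\nu^0f_+-\nu^0f_-|_{\rm loc}=0$. The simplest example is a point mass at an input where the mechanisms agree, such as one that switches a device off.

**Theorem 1 (Intractability without a local test).** *Fix $\Sigma,n,n',\tilde d$ and $A\ge2$. There is a constant $C$ such that the following holds. Let $(f_+,f_-)$ have an idle distribution, and suppose*
$$|\nu_+f_+-\nu_-f_-|_{\rm loc}\le\tau,\qquad \operatorname{dis}(\nu_+,f_+;\nu_-,f_-)\ge\gamma>0.$$
*For every integer $L\ge2$, there is an architecture over $\{f_+,f_-\}$ with $d\le(L/\gamma)^C$ and $H\le L+CL/\ln L$ on which every $(1/2,1/3)$-correct algorithm needs*
$$K\ \ge\ \frac1{6A^{-L}+(L/\gamma)^C\,\tau}-2 \tag{3}$$
*episodes.*

If the pair has no local test, Lemma 1 allows $\tau=0$ with a constant $\gamma$. Then $d$ is polynomial in $H$ and $K\ge A^{(1-o(1))H}$, which is essentially the number of action sequences.

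We sketch the argument here. Appendix A contains the complete proof.

*Proof sketch.* The known blocks act as a controller with secret-shared memory. It has many copies of $f_b$ and must learn the sign $b$ without showing it to the learner.

The controller chooses a start round $t\in[T]$ with probability proportional to $L^t$. It idles until that round, and then learns $b$ by probing a sparse random set of copies. The probe leaves a small trace in the learner's observations.

In the less likely event that the controller started one round earlier, it already knows $b$. It can then feed $\nu_b$ to a constant fraction of the copies without revealing anything. This activity leaves enough room to add a perturbation that exactly cancels the trace of the later, $L$ times more likely, probe. The traces telescope. Only the trace of round 1 remains, and its weight is at most $L^{1-T}$.

Running this procedure in parallel, the controller learns $O(L)$ signs in $T=O(L/\ln L)$ rounds. It uses them as the key of a combination lock of length $L$. ∎

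## IV. Fundamental Tractability under Local Tests

### A. A Sample-Efficient Algorithm

Fix a policy $\pi$, a slot $e$ belonging to $(h,a)$, and sets $I,J$ of its input and output coordinates, of sizes $\min(\tilde d,n)$ and $\min(\tilde d,n')$. The *experiment* $(\pi,e,I,J)$ follows $\pi$ for $h-1$ steps. It then queries $I$, plays $a$, and queries $J$ at step $h+1$.

Its outcome has law $(\nu_ef_e)_{I,J}$, where $\nu_e$ is the law of $x_e(s_h)$ under $\pi$. The law $\nu_e$ is not conditioned on the action at step $h$.

**Algorithm 1 (Local marginal elimination).** Given $\tau$, $n_0$ and $T_0$, let $\mathcal V$ be the set of all models and repeat:

1. Find $\pi$ and $M,M'\in\mathcal V$ with $\mathrm{TV}(P^\pi_M,P^\pi_{M'})>\epsilon/(2H)$. If none exist, return any $\hat M\in\mathcal V$ and an optimal policy for it.
2. Run every experiment $(\pi,e,I,J)$ for $n_0$ episodes.
3. Delete each model whose prediction for some experiment is more than $\tau/2$ from the empirical law in $\ell_1$ distance.

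Abort if $\mathcal V$ becomes empty or if Step 2 would be executed more than $T_0$ times.

### B. Theoretical Results

**Theorem 2 (Sample complexity).** *Suppose every mechanism in $\mathcal F$ depends on at most $m$ of its inputs, which always holds with $m=n$. Put $D=(n|\Sigma|)^{2m}$. Let $\epsilon,\delta\in(0,1)$, and let $\tau\in(0,1]$ satisfy*
$$\omega(\tau)\le\frac{\epsilon}{12N^2DH}.$$
*For suitable $n_0$ and $T_0$, Algorithm 1 uses*
$$\tilde O\big(N^2D\,(nn'|\Sigma|^2)^{\tilde d}\,\tau^{-2}\big)$$
*episodes, where $\tilde O$ hides logarithmic factors, including one factor $\log(2/\delta)$. With probability at least $1-\delta$, it returns an $\epsilon$-optimal policy and a model $\hat M$ satisfying $\sup_\pi\mathrm{TV}(P^\pi_{\hat M},P^\pi_{M^*})\le\epsilon/(2H)$, where $M^*$ is the true model.*

*Proof sketch.* Couple two models until their states first differ. While they remain coupled, the distribution of a slot's input is dominated by the *minimum* of its two input laws. The chance of separating at that slot is therefore at most the discrepancy, and these chances add over slots. A doubling argument bounds the number of iterations. Appendix B gives the details. ∎

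The same discrepancy governs Theorems 1 and 2, which yields the main result. A library is *semialgebraic* if it is described by finitely many polynomial equalities and inequalities in the entries $f(y\mid x)$. Examples include finite libraries, polytopes of mixtures and rationally parametrized families.

**Theorem 3 (Characterization and dichotomy).** *Suppose that every two mechanisms in $\mathcal F$ agree on at least one input.*

*(i) $\mathcal F$ is polynomially learnable with budget $\tilde d$ if and only if there are $C,\alpha>0$ such that $\omega(\tau)\le C\tau^\alpha$ for all $\tau\ge0$.*

*(ii) Suppose also that $\mathcal F$ is compact and semialgebraic. If $\tilde d\ge d^*(\mathcal F)$, it is polynomially learnable. If $\tilde d<d^*(\mathcal F)$, then for every fixed $A\ge2$ there are architectures with $H\to\infty$ and $d\le\mathrm{poly}(H)$ that require $A^{(1-o(1))H}$ episodes at constant accuracy.*

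*The learnability claims hold without the agreement assumption.*

*Proof.* (i) Sufficiency follows from Theorem 2. For necessity, take any $\tau$ with $\omega(\tau)>0$ and set $\gamma=\omega(\tau)/2$. Compare (3), at $A=2$, with the assumed polynomial upper bound. This gives a constant $c_1>0$ such that
$$1\le(L/\gamma)^{c_1}(2^{-L}+\tau)\qquad\text{for all }L\ge2.$$
Choose $c_2\ge2$ so that $L^{2c_1}2^{-L}\le1/2$ for all $L\ge c_2$, and take $L=\lceil c_2/\gamma\rceil$. Since $L/\gamma\le L^2$, we obtain $\tau\ge L^{-2c_1}/2$. Hence $\gamma\le2c_2/L\le2c_2(2\tau)^{1/(2c_1)}$.

(ii) We use Łojasiewicz's inequality [21, Cor. 2.6.7]. It states that if $g_1,g_2$ are continuous semialgebraic functions on a compact semialgebraic set and $g_1$ vanishes wherever $g_2$ does, then $|g_1|\le C|g_2|^\alpha$ for some $C,\alpha>0$. Apply it on the set of quadruples $(\nu,f,\nu',f')$, with $g_1=\operatorname{dis}$ and $g_2=|\nu f-\nu'f'|_{\rm loc}$. Lemma 1 verifies the hypothesis when $\tilde d\ge d^*$, so (i) applies. When $\tilde d<d^*$, apply Lemma 1 and Theorem 1. ∎

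**Remark 1.** Any library meets the agreement assumption once an off state is added. Introduce a symbol $\bot$, and let every mechanism output $\bot^{n'}$ whenever its input contains $\bot$. The order is unchanged. Indeed, each term of a test may be regarded as involving an output coordinate and extended by zero, and a test for the new library restricts to one for the old library.

For finite libraries, we can also say what happens without the assumption.

**Proposition 1 (All finite libraries).** *Let $\mathcal F$ be finite. If some pair has an idle distribution and no local test, the exponential lower bound of Theorem 3 holds. Otherwise, $\mathrm{poly}(d,A,H)\,\tilde O(\epsilon^{-2})$ episodes suffice.*

The proof is at the end of Appendix B.

## V. Comparison Between Subclasses

Call a library *identifiable* with budget $\tilde d$ if, on every architecture, two models with the same observation laws under all policies also have the same laws $P^\pi_M$. In the last two rows below, $\Sigma=\{-1,1\}$ and $n'=1$.

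**Theorem 4 (Exact thresholds).** *Each library below is polynomially learnable when $\tilde d$ is at least the stated threshold. At every smaller budget, it requires $A^{(1-o(1))H}$ episodes.*

| Library | Identifiable with budget | Threshold |
|---|---|---|
| All kernels from $\Sigma^n$ to $\Sigma^{n'}$ | $\max(n,n')$ | $\max(n,n')$ |
| One output depending on at most $m\le n$ unknown inputs | $m$ | $m$ |
| $\mathbb E[y\mid x]$ is a polynomial of degree at most $m$, with $n\ge2m+1$ | $m$ | $2m$ |
| $f(1\mid x)=p(x)/(p(x)+q(x))$, where $p,q$ have degree at most $m$ and values in $[1/2,6]$, with $n\ge5m$ | $2m$ | $3m$ |

Appendix C gives explicit tests and masking pairs. With $m=1$, the last row models a success probability determined by signal and interference terms that are affine in the channel states. Two probes per step identify such a system, but three are needed to learn it efficiently.

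The instances of Theorem 1 contain known blocks with many inputs. For bounded in-degree, the threshold is the same without them. Call dynamics *$m$-factored* if, given $(s_h,a_h)$, the coordinates of $s_{h+1}$ are independent and each depends on at most $m$ coordinates of $s_h$. The parent sets may vary with $(h,a_h)$.

**Theorem 5 (Factored dynamics).**

*(i) With $\tilde d=m$, unknown parent sets and unknown kernels, there is an $(\epsilon,\delta)$-correct algorithm for $m$-factored dynamics that uses $(d|\Sigma|)^{O(m)}\,\tilde O(A^6H^8/\epsilon^2)$ episodes.*

*(ii) Let $m\ge2$, $\tilde d=m-1$, $H\ge4$ and $d=\binom{m+1}2+2$. Every $(1/4,1/3)$-correct algorithm needs at least $A^{H-3}/6-1$ episodes, even for binary coordinates and known parent sets.*

The proof is in Appendix D. The case $m=1$ contains the dynamics of Subclass 2 in [1] and allows a new adaptive query at every step. The guarantee here concerns sample complexity, whereas [1] studies regret with switching costs.

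## VI. Conclusions and Future Work

For libraries whose mechanisms can be idled, a condition on one transition decides whether POSI permits polynomial sample complexity. For compact semialgebraic libraries, the condition is the existence of local tests, and one query separates polynomial learning from near-exhaustive search.

Several questions remain. Algorithm 1 is not computationally efficient, and its exponents are not optimized. We do not characterize infinite libraries that violate the agreement assumption. The threshold may also decrease when the known blocks are restricted, a case that Theorem 5 settles only for bounded in-degree.

## Appendix A: Proof of Theorem 1

Put $k=2\tilde d$ and $g=\gamma/|\mathcal X|\le1/2$. Some input $x^*$ contributes at least $g$ to the discrepancy. Hence $\nu_\pm(x^*)\ge g$ and $\Delta_{f_+,f_-}(x^*)\ge g$. For $b\in\{+,-\}$, write
$$\nu_b=g\,\delta_{x^*}+(1-g)\rho_b,$$
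where $\rho_b$ is a probability distribution. For a sufficiently small constant $c=c(k)>0$, set
$$L'=L\lceil\log_2A\rceil,\qquad T=1+\Big\lceil\frac{\ln(8L'A^L)}{\ln L}\Big\rceil,\qquad N_0=\frac{4\ln(2L'A^L)}{g^2},$$
$$W=\Big\lceil\Big(\frac{LN_0}{c\,g^{k+1}}\Big)^2\Big\rceil,\qquad \theta=\frac{N_0}W.$$
These choices give
$$L\theta\sqrt W\le c\,g^{k+1}. \tag{4}$$
A *bank* consists of $W$ copies of $f_b$, each used once in each of $T$ rounds. Its *path* is $(X_1,Y_1,\dots,X_T,Y_T)$, where $X_t\in\mathcal X^W$ holds the inputs and $Y_t\in\mathcal Y^W$ holds the outputs.

### Step 1: What adaptive queries can distinguish

A *cylinder* is an event that fixes at most $\tilde d$ coordinates of each $X_t$ and each $Y_t$. A signed measure is *null* if it vanishes on every cylinder. Let $\|\mu\|_*$ be the $\ell_1$ distance from $\mu$ to the space of null measures. The same definitions apply to one copy in one round, and to several banks together. We use three facts.

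(a) For products over copies, rounds or banks, $\|\mu\otimes\rho\|_*\le\|\mu\|_*\|\rho\|_1$. This holds because a cylinder is a product of cylinders, so a product with a null factor is null.

(b) For one copy in one round, $\|\mu\|_*\le C_0|\mu|_{\rm loc}$, where $C_0$ depends only on $\Sigma,n,n',\tilde d$. The two sides are seminorms with the same kernel on a finite-dimensional space.

(c) Suppose an observer adaptively reads at most $\tilde d$ coordinates of each $X_t$ and $Y_t$. Its transcript laws under path laws $P,P'$ are within total variation $\|P-P'\|_*$. Indeed, once its random coins are fixed, its transcripts partition the path space into cylinders.

### Step 2: Tag distributions

In each round, every copy receives one of three tags: *idle*, *probe* or *cover*. In this order, define
$$q_{u,v}=\big(1-u-v,\ ug+v,\ u(1-g)\big),\qquad Q_{u,v}=q_{u,v}^{\otimes W}.$$
For $j\in[k+1]$, let $u_j=j/(2k+2)$ and set
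$$R=Q_{0,0},\qquad S_j=Q_{0,j\theta},\qquad S=\frac1{k+1}\sum_jS_j,\qquad B=\frac1{k+1}\sum_jQ_{u_j,0}.$$
By (4), $(k+1)\theta\le1/2$, so all of these are probability distributions.

Write $Q\simeq Q'$ if two signed measures on tags agree on every event that fixes at most $k$ tags per round. This relation is preserved by linear combinations and by products over rounds. A function of one round's tags has *degree at most $k$* if it is a sum of functions of at most $k$ tags. For such a function $p$, the expectation $Q_{u,v}(p)$ is a polynomial of degree at most $k$ in $(u,v)$.

Let $\lambda_j=(-1)^{j-1}\binom{k+1}j$. Every univariate polynomial $F$ of degree at most $k$ satisfies
$$F(0)=\sum_{j=1}^{k+1}\lambda_jF(j), \tag{5}$$
and $\sum_j|\lambda_j|\le2^{k+1}$. In particular,
$$\sum_j\lambda_jS_j\simeq R. \tag{6}$$

The next lemma shows that a small perturbation of $B$ can reproduce $L$ times the trace of a probe.

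**Lemma 2.** *There is a signed measure $Z\simeq L(S-R)$ such that $|Z|\le B/((k+1)2^{k+1})$ pointwise.*

*Proof.* Under $q_{u_i,0}$, every tag has probability at least $\kappa=g/(2k+2)$. For a product distribution with this property, hypercontractivity [20, Ch. 10] gives $\|p\|_4\le(3/\kappa)^{k/2}\|p\|_2$ for every $p$ of degree at most $k$. Hölder's inequality gives $\|p\|_2^3\le\|p\|_1\|p\|_4^2$. Therefore
$$\|p\|_{L^2(Q_{u_i,0})}\le(3/\kappa)^k\|p\|_{L^1(Q_{u_i,0})}\le(k+1)(3/\kappa)^k\|p\|_{L^1(B)}.$$

Let $0\le v\le(k+1)\theta$. By (4), $2Wv^2/\kappa\le1$, so
$$\chi^2(Q_{u_i,v}\,\|\,Q_{u_i,0})\le(1+2v^2/\kappa)^W-1\le4Wv^2/\kappa.$$
Apply (5) in the variable $u$, followed by Cauchy–Schwarz:
$$|Q_{0,v}(p)-R(p)|\le\sum_i|\lambda_i|\,|Q_{u_i,v}(p)-Q_{u_i,0}(p)|\le2^{k+2}(k+1)\,v\sqrt{W/\kappa}\,(3/\kappa)^k\|p\|_{L^1(B)}.$$
Average over $v=j\theta$, multiply by $L$, and use (4). For small enough $c$, we obtain
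$$|L(S-R)(p)|\le\frac{\|p\|_{L^1(B)}}{(k+1)2^{k+1}}.$$
By Hahn–Banach, this functional extends from functions of degree at most $k$ to all of $L^1(B)$ with the same bound. The extension is integration against the required measure $Z$. ∎

The measure $Z$ has total mass zero. Consequently, each
$$B_j=B-(k+1)\lambda_jZ$$
is a probability distribution.

### Step 3: The controller of one bank

The controller draws a start round $t\in[T]$ with probability $p_t=L^t/\sum_{t'=1}^TL^{t'}$, and independently draws $j$ uniformly from $[k+1]$. Given $(t,j)$, it draws the tags independently across rounds:

| Round | Before $t$ | $t$ | $t+1$, if $t<T$ | After $t+1$ |
|---|---|---|---|---|
| Tag law | $R$ | $S_j$ | $B_j$ | $B$ |

Given the tags, inputs are drawn independently. An idle copy receives a sample from $\nu^0$, and a probed copy receives $x^*$. A cover copy receives a sample from $\rho_{\hat b}$, where $\hat b$ is a guess made from the outputs of round $t$. Cover tags occur only after round $t$, so this rule is causal and does not use $b$.

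To form the guess, fix $E\subseteq\mathcal Y$ with $f_+(E\mid x^*)-f_-(E\mid x^*)\ge g$. Compare the frequency of $E$ among the probed outputs of round $t$ with the midpoint of these two probabilities, guessing arbitrarily if there are no probes. Given $N'$ probes, Hoeffding's inequality bounds the error by $e^{-N'g^2/2}$. Since $N'\sim\mathrm{Bin}(W,j\theta)$,
$$\Pr(\hat b\ne b)\le\big(1-\theta(1-e^{-g^2/2})\big)^W\le e^{-N_0g^2/4}=\frac1{2L'A^L}. \tag{7}$$

The *ideal process* uses $\rho_b$ in place of $\rho_{\hat b}$. It can be coupled to agree with the actual process whenever $\hat b=b$. Let $P_b$ be its path law.

**Lemma 3.** $\|P_+-P_-\|_*\le4L^{1-T}+C_0WT\tau$.

*Proof.* Define measures on tag sequences by
$$U_t=R^{\otimes t}\otimes B^{\otimes(T-t)},\qquad \Lambda_t=R^{\otimes(t-1)}\otimes(S-R)\otimes B^{\otimes(T-t)}.$$
By (6) and Lemma 2,
$$\frac1{k+1}\sum_jS_j\otimes B_j=S\otimes B-\Big(\sum_j\lambda_jS_j\Big)\otimes Z\ \simeq\ S\otimes B-L\,R\otimes(S-R).$$
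Thus, given a start round $t<T$, the tag law is equivalent under $\simeq$ to $U_t+\Lambda_t-L\Lambda_{t+1}$. Given $t=T$, it equals $U_T+\Lambda_T$. Since $p_{t+1}=Lp_t$, the overall tag law $\Pi$ telescopes:
$$\Pi\ \simeq\ \sum_tp_tU_t+p_1\Lambda_1. \tag{8}$$

Let $\Gamma_b$ be the kernel from tags to ideal paths, so that $P_b=\Pi\Gamma_b$. It acts independently on every copy in every round. A cylinder involves at most $k=2\tilde d$ copies per round, so $Q\simeq Q'$ implies that $(Q-Q')\Gamma_b$ is null. Hence (8) gives
$$\|P_+-P_-\|_*\le\sum_tp_t\|U_t\Gamma_+-U_t\Gamma_-\|_*+2p_1\|\Lambda_1\|_1.$$

Each $U_t$ is a mixture of product measures whose factors have the form $q_{u,0}$. A copy with this tag law has input-output law $(1-u)\nu^0f_b+u\nu_bf_b$. By (b), the laws for the two signs are within $C_0\tau$ in $\|\cdot\|_*$. Replacing the $WT$ factors one at a time and using (a) gives $\|U_t\Gamma_+-U_t\Gamma_-\|_*\le C_0WT\tau$. Finally, $\|\Lambda_1\|_1\le2$ and $p_1\le L^{1-T}$. ∎

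### Step 4: The hard architecture

Name two symbols of $\Sigma$ as $0$ and $1$. Encode a key $\mathbf a\in[A]^L$ injectively by signs $b_1,\dots,b_{L'}$. The model $M_{\mathbf a}$ has $L'$ banks with independent controllers, and every slot of bank $i$ contains $f_{b_i}$.

The state consists of input registers, output registers and memory. The memory holds each controller's $(t,j)$, current tags and guess, together with one flag, initially 1. Each memory bit is stored as the parity of $\tilde d+1$ binary coordinates. The encoding is drawn uniformly and afresh at every step, and the dynamics use only the parities. Any $\tilde d$ memory coordinates are therefore uniform and independent of the decoded state and the past. Answers to memory queries can be simulated by fresh coins.

Set $H=2T+L+2$. An episode has three phases.

- *Rounds.* The inputs of round $t$ appear in $s_{2t}$. The slots produce the outputs in $s_{2t+1}$. Registers not in use hold 0, and actions have no effect.
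- *Lock.* At steps $2T+2,\dots,2T+L+1$, the actions are compared with the key decoded from the guesses, using a default key if the encoding is invalid. A mismatch sets the flag to 0.
- *Reward.* The last transition writes the updated flag into every coordinate of $s_H$. The only reward is at step $H$, and it is 1 exactly when the selected symbol is 1.

In every transition, all coordinates outside the slots form one known block, whose kernel does not depend on $\mathbf a$. We have $T=O(L/\ln L)$ and $d=O(L'(W+T))$, which gives the stated bounds on $H$ and $d$.

### Step 5: The number of episodes

Define an auxiliary environment $\mathcal E_{\mathbf a}$. Its registers follow $P_+^{\otimes L'}$, its memory answers are fair coins, and its final flag is 1 exactly when the lock actions equal $\mathbf a$.

By (7), Lemma 3, (a) and (c), the one-episode transcript laws of any policy in $M_{\mathbf a}$ and $\mathcal E_{\mathbf a}$ are within total variation
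$$L'\Big(\frac1{2L'A^L}+4L^{1-T}+C_0WT\tau\Big)\le A^{-L}+C_0L'WT\tau=:\beta.$$

Run the algorithm for $K$ episodes, and then run its output policy for one more. In $\mathcal E_{\mathbf a}$, until $\mathbf a$ is played, the interaction agrees with an environment whose flag is always 0. That environment does not depend on $\mathbf a$. For a uniformly random key, a reward therefore occurs with probability at most $(K+1)A^{-L}$. Passing to $M_{\mathbf a}$ one episode at a time gives
$$\mathbb E_{\mathbf a}\,\mathbb E\,V^{\hat\pi}_{M_{\mathbf a}}\le(K+1)(A^{-L}+\beta).$$

Playing $\mathbf a$ earns at least $1-\beta$. For a $(1/2,1/3)$-correct algorithm, the left side is thus at least $\frac23(\frac12-\beta)\ge\frac13-\beta$. It follows that $(K+2)(A^{-L}+\beta)\ge1/3$. Taking $C$ large enough that $3C_0L'WT\le(L/\gamma)^C$ proves (3). ∎

## Appendix B: Proofs of Theorem 2 and Proposition 1

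### Step 1: Errors add over slots

**Lemma 4.** *Fix a policy and two models on the same architecture. Let $o_e=\operatorname{dis}(\nu_e,f_e;\nu'_e,f'_e)$, where $\nu_e,\nu'_e$ are the input laws of slot $e$. The laws of the latent history through step $h$ are within total variation $\sum o_e$, where the sum ranges over slots at steps before $h$.*

*Proof.* Use the same initial state and the same policy randomness in both models. While the histories agree, couple each block of the next state maximally. After they differ, continue independently.

Fix a slot $e$ belonging to $(h',a)$. Let $\lambda(x)$ be the probability that the histories agree through step $h'$, that $a_{h'}=a$, and that the slot's input is $x$. This event implies that the input is $x$ in both models, so $\lambda\le\min(\nu_e,\nu'_e)$. The probability that the histories first separate in this transition and differ at this slot is $\sum_x\lambda(x)\Delta_{f_e,f'_e}(x)\le o_e$. Known blocks never cause the first separation. A union bound completes the proof. ∎

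If every $o_e\le\omega(\tau)$, the lemma also gives
$$\mathbb E_{\nu_e}\Delta_{f_e,f'_e}\le o_e+\mathrm{TV}(\nu_e,\nu'_e)\le N\omega(\tau). \tag{9}$$

### Step 2: Concentration

Set
$$\eta=\frac\epsilon{12NDH},\qquad T_0=ND\lceil\log_2(1/\eta)\rceil,\qquad n_0=\Big\lceil\frac8{\tau^2}\Big(|\Sigma|^{2\tilde d}+\ln\frac{T_0N(nn')^{\tilde d}}\delta\Big)\Big\rceil.$$
There are at most $T_0N(nn')^{\tilde d}$ experiments, which gives the stated number of episodes.

Each experiment has at most $|\Sigma|^{2\tilde d}$ outcomes. By Hoeffding's inequality and a union bound over sets of outcomes, its $\ell_1$ error exceeds $\tau/2$ with conditional probability at most $2^{|\Sigma|^{2\tilde d}}e^{-n_0\tau^2/8}$. Thus, with probability at least $1-\delta$, all experiments have error at most $\tau/2$. We work on this event.

The true model $M^*$ is never deleted. Let $\pi_t$ be the policy found in iteration $t$, and let $\nu^t_e$ be the input law of slot $e$ under $\pi_t$ in $M^*$. Consider a model $M$ that is present at the start of iteration $t$, and put $\Delta_e=\Delta_{f_e^*,f_e}$. Its predictions for all earlier experiments are within $\tau$ of the truth. By (9),
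$$\mathbb E_{\nu_e^u}\Delta_e\le\eta\qquad\text{for every slot }e\text{ and every }u<t. \tag{10}$$

### Step 3: Termination

A *cell* is a subset of $\mathcal X$ obtained by fixing $\min(2m,n)$ inputs. There are at most $D$ cells. We claim that whenever iteration $t$ finds a policy, some slot $e$ and cell $\Omega$ satisfy
$$\nu_e^t(\Omega)>2\max_{u<t}\nu_e^u(\Omega)+\eta, \tag{11}$$
where an empty maximum is 0.

Suppose not, and take any $M\in\mathcal V$. Each $\Delta_e$ depends on at most $2m$ inputs, so $\mathcal X$ can be partitioned into at most $D$ cells on which it is constant. Summing over this partition and using (10),
$$\mathbb E_{\nu_e^t}\Delta_e\le\sum_\Omega\Big(2\max_{u<t}\nu_e^u(\Omega)\Delta_e(\Omega)+\eta\Big)\le3D\eta.$$
The discrepancy is at most this expectation. By Lemma 4, every $M\in\mathcal V$ is within total variation $3ND\eta=\epsilon/(4H)$ of $M^*$ under $\pi_t$. This contradicts the choice of $\pi_t$.

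For a fixed slot and cell, the $j$-th occurrence of (11) has $\nu_e^t(\Omega)>2^{j-1}\eta$. There are therefore at most $\lceil\log_2(1/\eta)\rceil$ occurrences. At most $T_0$ iterations find a policy, and the algorithm does not abort.

On termination, $\hat M$ is within $\epsilon/(2H)$ of $M^*$ under every policy. All policy values are then accurate to $\epsilon/2$, so the output is $\epsilon$-optimal. This proves Theorem 2. ∎

### Proof of Proposition 1

The lower bound follows from Lemma 1 and Theorem 1. For the upper bound, every pair either has a local test or has no idle distribution.

By (2) and finiteness, there is $C_1$ such that $\operatorname{dis}\le C_1|\nu f-\nu'f'|_{\rm loc}$ for every pair with a test. By compactness of the set of input distributions, there is $c_0>0$ such that every pair without an idle distribution satisfies $|\nu f-\nu f'|_{\rm loc}\ge c_0$ for all $\nu$. For such a pair,
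$$|\nu f-\nu'f'|_{\rm loc}\ge c_0-2\,\mathrm{TV}(\nu,\nu').$$

Take $\tau<c_0/(1+2NC_1)$. Consider two models whose predictions are within $\tau$ on all experiments for a given policy. We show by induction on the step that every $o_e\le C_1\tau$. At the current step, Lemma 4 gives $\mathrm{TV}(\nu_e,\nu'_e)\le NC_1\tau$. The last display then excludes a pair without an idle distribution. Hence $(f_e,f'_e)$ has a test, and $o_e\le C_1\tau$.

The proof of Theorem 2 now applies with $C_1\tau$ in place of $\omega(\tau)$. ∎

## Appendix C: Proof of Theorem 4

All four libraries are compact and semialgebraic. For each, it suffices to give local tests at the threshold and a masked pair with an idle distribution at one less. Masking and idleness persist at smaller budgets.

*All kernels and bounded in-degree.* The upper bound for all kernels follows from Lemma 1. Tests for mechanisms with $m$ relevant inputs are constructed in Appendix D.

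For the lower bounds, let one output be either the parity of $m$ binary inputs or its complement, with any other outputs constant. With uniform binary inputs, this pair is both masked and idle at budget $m-1$. For the first row, take $m=n$. If $n'>n$, instead let the outputs be uniform on either the even or the odd binary strings, independently of the input.

*Polynomials.* For mechanisms with conditional means $g,g'$, take
$$\ell=(y-g')^2-(y-g)^2.$$
This function has degree at most $2m$ in $x$, and $f\ell=(g-g')^2=-f'\ell$. It is therefore a test at budget $2m$.

For the lower bound, put
$$\chi=x_1\cdots x_m,\qquad \psi=x_{m+1}\cdots x_{2m-1}\,\frac{x_{2m}+x_{2m+1}}2,\qquad g_\pm=\frac\chi2\mp\frac\psi4.$$
The mechanisms agree wherever $\psi=0$. Let $\nu_\pm$ have density $1\pm\chi\psi/2$ with respect to the uniform distribution on $\{x_{2m}=x_{2m+1}\}$. On this set, the joint density of $(x,y)$ with respect to the uniform distribution is
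$$(1\pm\chi\psi/2)(1+yg_\pm)=1\pm\frac{\chi\psi}2+\frac{3\chi y}8.$$
The two densities differ by a parity of $2m$ independent input signs. The discrepancy is positive, so the pair is masked at budget $2m-1$.

*Ratios.* For mechanisms given by $(p,q)$ and $(p',q')$, put $w=pq'-p'q$ and define
$$\ell(x,1)=w\,(q+q'),\qquad \ell(x,-1)=-w\,(p+p').$$
This function has degree at most $3m$ in $x$. It is a test because $f\ell=w^2/(p+q)$ and $f'\ell=-w^2/(p'+q')$.

For the lower bound, let $\chi_1,\dots,\chi_5$ be the parities of five disjoint sets of $m$ inputs. Set
$$p_\pm=3+\chi_1+\chi_2\pm\frac{\chi_5}2,\qquad q_\pm=3+\chi_3+\chi_4\pm\frac{\chi_5}2,\qquad \mu_\pm=1\pm\frac{\chi_5(\chi_1\chi_2+\chi_3\chi_4-1)}6>0.$$
Direct expansion gives
$$\mu_+p_+-\mu_-p_-=\chi_5\Big(\chi_1\chi_2+\chi_3\chi_4+\frac{(\chi_1+\chi_2)\chi_3\chi_4}3\Big).$$
Every monomial here has degree at least $3m$. By symmetry, the same holds for $\mu_+q_+-\mu_-q_-$. The distributions $\nu_\pm\propto\mu_\pm(p_\pm+q_\pm)$ therefore have the same normalizing constant, and $\nu_\pm f_\pm$ have equal local marginals at budget $3m-1$.

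Finally, $p_+q_--p_-q_+=\chi_5(\chi_3+\chi_4-\chi_1-\chi_2)$. The mechanisms agree at the all-ones input and differ at some other input. Since $\nu_\pm$ have full support, the discrepancy is positive.

*Identifiability.* Suppose two models have the same observation laws, and fix a policy. We show by induction on the step that every $o_e=0$, which suffices by Lemma 4. In the first two rows this follows from $\omega(0)=0$.

In the other two rows, the induction hypothesis and Lemma 4 give $\nu_e=\nu'_e$. For polynomials, the statistic $y(g-g')$ is local at budget $m$. Equality of its two expectations gives $\mathbb E_{\nu_e}(g-g')^2=0$. For ratios, use $yw$, which is local at budget $2m$. The function $w$ has the sign of $f(1\mid x)-f'(1\mid x)$, so equality of the expectations again forces agreement on the support of $\nu_e$. ∎

**Remark 2.** The agreement assumption cannot simply be deleted from Theorem 3. In the polynomial example, take $\psi=x_{m+1}\cdots x_{2m}$ and let the library contain only the two resulting mechanisms. Its order is $2m$. Under every common input distribution, however, the two means of $y\psi$ differ by $1/2$. There is no idle distribution at budget $m$, so Proposition 1 makes this library learnable at that budget.

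## Appendix D: Proof of Theorem 5

### Upper bound

Make every coordinate a slot, with $n=d$ and $n'=1$. Let $f,f'$ each depend on at most $m$ inputs. For $\sigma\in\Sigma$, let $\Theta_\sigma$ be the set of values taken by $f(\sigma\mid\cdot)$ and $f'(\sigma\mid\cdot)$, so that $|\Theta_\sigma|\le2|\Sigma|^m$. Define
$$\ell(x,y)=\sum_{\sigma}\sum_{t\in\Theta_\sigma}\big(\mathbf 1\{y=\sigma\}-t\big)\big(\mathbf 1\{f(\sigma\mid x)\ge t\}-\mathbf 1\{f'(\sigma\mid x)\ge t\}\big).$$
Each summand has nonnegative conditional mean under $f$ and nonpositive conditional mean under $f'$. At $t=\max\{f(\sigma\mid x),f'(\sigma\mid x)\}$, the difference of these means is $|f(\sigma\mid x)-f'(\sigma\mid x)|$. Hence $f\ell-f'\ell\ge2\Delta_{f,f'}$.

The function $\ell$ is a sum of at most $4|\Sigma|^{m+1}$ terms. Each is bounded by 1 in absolute value and depends on the output and at most $m$ inputs. Thus $\ell$ is a local test, and (2) gives
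$$\omega(\tau)\le2|\Sigma|^{m+1}\tau.$$
Theorem 2 with $\tau=\epsilon/(24|\Sigma|^{m+1}N^2DH)$ proves (i).

### Lower bound

*Step 1: The instance.* Let $L=H-3$, fix a key $\mathbf a\in[A]^L$, and do all state arithmetic modulo 2. The coordinates are shares $z_1,\dots,z_m$, one pad $w_{ij}$ for each unordered pair in $[m]$, and two registers $c,c'$. Initially the shares and pads are independent and uniform, and the registers are 0.

For $h\le L$, the transition redraws the pads and sets
$$z_i^{h+1}=z_i^h+\sum_{j\ne i}w_{ij}^h+\mathbf 1\{i=1\}\,\xi_h.$$
Here $\xi_h=0$ if $a_h=\mathbf a_h$, and otherwise $\xi_h$ is a fresh fair bit.

The first transition stores $c=\sum_iz_i^1$, which is then copied forward. The transition into step $L+2$ sets $c'=\sum_iz_i^{L+1}$ and clears the shares and pads. At step $H$, every coordinate equals
$$1+c+c'=1+\sum_h\xi_h,$$
and this bit is the only reward. These dynamics are $m$-factored, and the parent sets do not depend on the key. In the *reference system*, every $\xi_h$ is fair regardless of the action.

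*Step 2: All wrong sequences look alike.* Fix a sequence of the first $L$ actions different from $\mathbf a$, and fix at most $m-1$ coordinates at each step. We claim that their joint law is the same as in the reference system. By Fourier inversion, it suffices to consider the sum of an arbitrary selection of these coordinates.

After substituting for $c$, $c'$ and the final coordinates, this sum consists of a constant, the selected pads, and
$$\sum_{h=1}^{L+1}\sum_{i\in U_h}z_i^h.$$
Here $U_h$ is the set of shares selected at step $h$, possibly complemented when $h\in\{1,L+1\}$. Put $V_h=U_h\triangle\cdots\triangle U_{L+1}$. Expanding the recursion gives these coefficients:

- $z_i^1$ has coefficient $\mathbf 1\{i\in V_1\}$.
- $\xi_h$ has coefficient $\mathbf 1\{1\in V_{h+1}\}$.
- For $h\le L$, $w_{ij}^h$ has coefficient $\mathbf 1\{w_{ij}^h\text{ is selected}\}+\mathbf 1\{V_{h+1}\text{ separates }i\text{ and }j\}$.

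If an initial share or a pad has a nonzero coefficient, the sum is uniform in both systems. Assume that all these coefficients vanish, so that $V_1=\emptyset$.

Suppose $V_{h+1}\notin\{\emptyset,[m]\}$. It separates at least $m-1$ pairs, and all the corresponding pads must be selected at step $h$. This exhausts the budget, so no share is selected at that step, and $V_h\notin\{\emptyset,[m]\}$. Descending to $h=1$ gives a contradiction.

Thus $V_2,\dots,V_{L+1}$ all lie in $\{\emptyset,[m]\}$. They are equal, because $|U_h|<m$ for $2\le h\le L$. The sum is therefore a constant, or a constant plus $\sum_h\xi_h$. In the second case it is uniform in both systems, since at least one action is wrong. This proves the claim.

*Step 3: Conclusion.* The probability of an adaptive transcript is the product of a policy factor and the probability of its observed values under its fixed actions and queries. By Step 2, every transcript in which the key is not played has the same probability as in the reference system.

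Every policy has value $1/2$ in the reference system. Its value in the actual system is therefore at most $1/2+\Pr(\text{it plays }\mathbf a)$, whereas the optimal value is 1. A $(1/4,1/3)$-correct algorithm, followed by one run of its output, must play the key with probability at least $1/6$.

The probability of ever playing the key in these $K+1$ episodes is the same as in the reference system. Its average over keys is at most $(K+1)A^{-L}$. Hence $K\ge A^{H-3}/6-1$. ∎
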